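# Nearly optimal evaluation complexity of deterministic derivative-free methods for bound-constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many function values a deterministic method needs to drive a criticality measure below $\epsilon$ in a bound-constrained problem with $n$ variables. Let $L$ be the Lipschitz constant of the gradient, and let $L_{(1)}\ge\dots\ge L_{(n)}$ be the coordinate-wise Lipschitz constants. Brilli, Cristofari, Liuzzi and Lucidi proved a bound $\mathcal O(n^2\epsilon^{-2})$, with a constant depending on $L_{(1)}$ and on a bound for the gradient. Finite-difference methods give $\mathcal O(n\epsilon^{-2})$, with a constant depending on $L$. We propose a method that knows none of these constants and needs $\mathcal O(\Lambda\epsilon^{-2})$ evaluations, up to lower-order terms, where $\Lambda=\sum_{r=1}^n\min\{L,rL_{(r)}\}$. This quantity never exceeds $\min\{nL,n^2L_{(1)}\}$, and it can be bounded independently of $n$. We also prove a lower bound for all deterministic methods, valid in fixed dimension and for all small $\epsilon$. It matches our bound within a factor $\mathcal O(\ln^2 n)$, unless $\Lambda$ is already within an absolute factor of $L_{(1)}$. In particular, a deterministic bound in terms of $L_{(1)}$ alone must contain a factor of order at least $n^2/\ln n$.

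**MSC subject classifications.** 90C56. 90C60. 90C26.

## 1 Introduction

We are concerned with the problem
$$
\min\ f(x)\quad\text{subject to}\quad l_i\le x_i\le u_i,\quad i=1,\dots,n, \tag{1}
$$
where $-\infty\le l_i<u_i\le+\infty$. The function $f$ is smooth and possibly nonconvex, and it is accessible only through its values at feasible points. The cost of a method is the number of values it requests before a criticality measure falls below $\epsilon$.

Two kinds of bounds are available for deterministic methods. Direct search needs $\mathcal O(n^2\epsilon^{-2})$ evaluations [8], and so does the line search method of Brilli, Cristofari, Liuzzi and Lucidi [3]. More precisely, the bound in [3, Theorem 7] is proportional to
$$
n^2(\gamma+L^{\max}+M_g)^2\epsilon^{-2},
$$
where $\gamma$ is a parameter of the method, $L^{\max}$ is the largest coordinate-wise Lipschitz constant of $\nabla f$, and $M_g$ bounds $\|\nabla f\|$. Finite-difference methods need only $\mathcal O(n\epsilon^{-2})$ evaluations, also under convex constraints [5]. Their constant is governed by the Lipschitz constant $L$ of the whole gradient, which can be as large as $nL^{\max}$ for convex functions and larger for nonconvex ones.

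Neither kind of bound improves when only a few variables have a large curvature. Randomized methods can exploit this situation. Without constraints, sampling the coordinates in proportion to their constants $L_i$ gives an expected cost proportional to $\sum_iL_i$ [10]; see [2] for importance sampling in derivative-free methods. A gap between cyclic and randomized coordinate descent is established in [13], and it is shown in [6] that no positive spanning set improves the factor $n^2$ in the standard bound for direct search. These two results concern specific methods.

Lower bounds for arbitrary methods are more recent. Let $T=L\Delta\epsilon^{-2}$, where $\Delta$ is the initial optimality gap. Xia and Yuan [15] prove a bound of order $nT$ for randomized methods when $n\gtrsim T\log T$. The work closest to ours is by Peng, Tang and Jia [11], who obtain a deterministic bound of order $nT$ on objectives with a small curvature trace. To our knowledge, that bound also requires $n\gtrsim T$. When $L$ is of order $nL^{\max}$, such a requirement excludes all small $\epsilon$. In fixed dimension, the order $\epsilon^{-2}$ is unavoidable on $\mathbb R^n$ for $n\ge7$ [16]; see [7] for lower dimensions.

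Our contributions are the following.

- We replace the factor $n^2(\gamma+L^{\max}+M_g)^2$ in the leading term of the bound in [3] by an absolute multiple of
$$
\Lambda=\sum_{r=1}^n\min\{L,\ rL_{(r)}\}, \tag{2}
$$
where $L_{(1)}\ge\dots\ge L_{(n)}$ are the sorted coordinate-wise constants (Theorem 2). The method is deterministic, evaluates only feasible points, and has no input other than the starting point. The gradient may be unbounded and $L$ may be infinite. Compared with $\min\{nL,n^2L^{\max}\}$, the gain can be a factor of order $n$.

- We show that every deterministic method needs a number of evaluations of order
$$
\max_{100\le r\le n}\ r\min\{L,\ rL_{(r)}/\ln r\}\,\Delta\epsilon^{-2}
$$
for all small $\epsilon$ (Theorem 3). Thus (2) is optimal up to logarithms of $n$ whenever $\Lambda\ge10^4L^{\max}$. When only $L^{\max}$ and $M_g$ are prescribed, the factor $n^2$ in [3] cannot be lowered by more than a logarithm.

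### 1.1 Notations

The feasible set of (1) is written $[l,u]$, and $e_i$ is the $i$th coordinate vector. The symbol $\|\cdot\|$ stands for the Euclidean norm and for the induced matrix norm. For $B\subseteq\{1,\dots,n\}$, the vector $d_B$ is obtained from $d$ by setting to zero the components outside $B$.

The method is described in Section 2 and analyzed in Section 3. Section 4 contains the lower bound, and Section 5 lists some open questions.

## 2 The algorithm

The method is built on one rule: a step is accepted only if its decrease is proportional to the number of evaluations spent to find it.

We keep estimates $\lambda_i$ of the coordinate-wise Lipschitz constants. The coordinates are sorted by decreasing estimate and divided into blocks of sizes $1,2,4,\dots$, the last of which may be incomplete. A *sweep* (lines 5–8 of Algorithm 1) examines the blocks in this order and requires a decrease of $2^b\tau_k$ from block $b$. It is abandoned as soon as a step is accepted or an estimate changes. Hence the coordinates with a large curvature, which yield small decreases, are reached at a small cost. An iteration ends with the first sweep in which every block fails.

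**Algorithm 1** (ordered block search)

1. **given** $x_0\in[l,u]$, set $\lambda_1=\dots=\lambda_n=0$
2. **for** $k=0,1,\dots$
3. &emsp;set $\tau_k=2^{-k}$ and $x=x_k$
4. &emsp;**repeat**
5. &emsp;&emsp;choose a permutation $\pi$ with $\lambda_{\pi(1)}\ge\dots\ge\lambda_{\pi(n)}$
6. &emsp;&emsp;**for** $b=0,\dots,\lfloor\log_2n\rfloor$
7. &emsp;&emsp;&emsp;set $B_b=\{\pi(r):2^b\le r<2^{b+1},\ r\le n\}$
8. &emsp;&emsp;&emsp;call `block search`$(B_b,2^b\tau_k,\tau_k)$; end the sweep unless it returns *failure*
9. &emsp;**until** all blocks of the sweep have returned *failure*
10. &emsp;set $x_{k+1}=x$

The block search computes finite differences and then tries the shortest steps whose predicted decrease is twice the required one, in the spirit of Polyak's stepsize [12]. It tries one step in the whole block and at most one along each coordinate.

**Algorithm 2** `block search`$(B,\theta,\tau)$

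1. for $i\in B$, choose $h_i$ with $0<|h_i|\le\tau$ and $x+h_ie_i\in[l,u]$, and set $g_i=(f(x+h_ie_i)-f(x))/h_i$
2. **if** the set $\{d:\ d=d_B,\ x+d\in[l,u],\ \sum_{i\in B}g_id_i\le-2\theta\}$ is nonempty **then**
3. &emsp;let $\hat d$ be its element of least norm
4. &emsp;**if** $f(x+\hat d)\le f(x)-\theta$ **then** set $x=x+\hat d$ and return *success*
5. **for** $i\in B$ such that $g_i\neq0$ and $s_i=-2\theta/g_i$ satisfies $|s_i|\le1$ and $x+s_ie_i\in[l,u]$
6. &emsp;**if** $f(x+s_ie_i)\le f(x)-\theta$ **then** set $x=x+s_ie_i$ and return *success*
7. &emsp;set $\mu_i=\theta/\max\{|s_i|,\tau\}^2$
8. &emsp;**if** $\mu_i>2\lambda_i$ **then** set $\lambda_i=\mu_i$ and return *update*
9. return *failure*

Since $f(x)$ is already known, a call costs at most $2|B|+1\le3|B|$ evaluations.

## 3 Convergence and worst-case complexity

### 3.1 Assumptions and preliminary results

**Assumption 1.** The function $f$ is continuously differentiable on $[l,u]$, and $f(x_0)-\inf_{[l,u]}f\le\Delta<\infty$. There are constants $L_i>0$ such that
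$$
|\nabla_if(x+se_i)-\nabla_if(x)|\le L_i|s|\qquad\text{whenever } x,\ x+se_i\in[l,u].
$$
Moreover, $\nabla f$ is $L$-Lipschitz on $[l,u]$ for some $L\in[L^{\max},+\infty]$, where $L^{\max}=\max_iL_i$.

The last requirement is void for $L=+\infty$. We use the same criticality measure as [3], namely
$$
\chi(x)=\max\{-\nabla f(x)^\top d:\ x+d\in[l,u],\ \|d\|\le1\}.
$$
It vanishes exactly at the stationary points of (1), and it equals $\|\nabla f(x)\|$ when $[l,u]=\mathbb R^n$.

By Taylor's formula, the finite differences in Algorithm 2 satisfy
$$
|g_i-\nabla_if(x)|\le L_i\tau/2. \tag{3}
$$
We first show that the estimates never exceed the true constants.

**Lemma 1.** Every number $\mu_i$ computed by Algorithm 2 satisfies $\tau\le\mu_i<L_i$. Consequently, $\lambda_i\le L_{(2^b)}$ for all $i\in B_b$ at the start of every sweep.

*Proof.* The lower bound holds because $\theta\ge\tau$ and $\max\{|s_i|,\tau\}\le1$. When line 7 is reached, the test at line 6 has failed. Since $g_is_i=-2\theta$, Taylor's formula and (3) give
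$$
\theta<f(x+s_ie_i)-f(x)-g_is_i\le\tfrac12L_is_i^2+\tfrac12L_i\tau|s_i|\le L_i\max\{|s_i|,\tau\}^2 .
$$
Hence $\mu_i<L_i$, and $\lambda_i\le L_i$ at all times. It follows that $\lambda_{\pi(r)}\le L_{(r)}$ for every $r$. ∎

The next lemma relates the blocks to (2). Write $\Lambda_r=\min\{L,rL_{(r)}\}$.

**Lemma 2.** We have $\sum_iL_i\le\Lambda$ and $\sum_{b=0}^{\lfloor\log_2n\rfloor}2^b\Lambda_{2^b}\le4\Lambda$.

*Proof.* The first inequality follows from $\Lambda_r\ge L_{(r)}$. For $b\ge1$, each of the $2^{b-1}$ indices $r\in(2^{b-1},2^b]$ satisfies $\Lambda_r\ge\Lambda_{2^b}/2$. So $2^b\Lambda_{2^b}$ is at most four times the sum of these $\Lambda_r$. The term with $b=0$ is $\Lambda_1$. ∎

### 3.2 Global convergence

The following proposition shows that the method is well defined and bounds its cost.

**Proposition 1.** Every iteration of Algorithm 1 terminates. If $\tau_kL^{\max}\le1$, then $x_{k+1}$ is produced with at most
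$$
6\Delta/\tau_k+9n^2(k+1)
$$
function evaluations in total.

*Proof.* Consider the iterations $0,\dots,k$. A sweep that ends with a success in block $b$ costs less than $6\cdot2^b$ evaluations and decreases $f$ by at least $2^b\tau_k$. All such sweeps therefore cost at most $6\Delta/\tau_k$ evaluations.

By Lemma 1, the first update of $\lambda_i$ makes it at least $\tau_k$. Each further update more than doubles it, and it stays below $L_i$. Hence there are finitely many updates, and each iteration terminates.

If $L^{\max}\le2^k$, there are at most $2k+1$ updates per coordinate. There are also $k+1$ sweeps in which all blocks fail. A sweep costs at most $3n$ evaluations. Including $f(x_0)$, the remaining cost is thus at most $1+3n^2(2k+1)+3n(k+1)\le9n^2(k+1)$. ∎

We now bound the criticality measure at the end of an iteration.

**Theorem 1.** If $\tau_kL^{\max}\le1$, then
$$
\chi(x_{k+1})\le7\sqrt{\Lambda\tau_k}+3n^2\tau_k .
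$$
In particular, $\lim_{k\to\infty}\chi(x_k)=0$.

*Proof.* Write $x=x_{k+1}$ and $\tau=\tau_k$. The last sweep of iteration $k$ examines all blocks at $x$, so it computes a full vector $g$. Let $e=g-\nabla f(x)$. From (3) and $\tau L^{\max}\le1$ we get
$$
e_i^2\le\tau L_i/4,\qquad i=1,\dots,n. \tag{4}
$$
Take $d$ with $x+d\in[l,u]$ and $\|d\|\le1$. Fix a block $B=B_b$ and let $\theta=2^b\tau$. We bound $-g^\top d_B$ in two ways.

(a) *Coordinate steps.* Let $i\in B$ and suppose that $-g_id_i>2\theta$. Then $s_i$ lies between $0$ and $d_i$, so this step was tried, and it caused neither a success nor an update. We must have $|s_i|>\tau$, since otherwise $\mu_i=\theta/\tau^2\ge1/\tau\ge L_i$, against Lemma 1. Therefore
$$
g_i^2=4\theta^2/s_i^2=4\theta\mu_i\le8\theta\lambda_i\le8\theta L_{(2^b)} .
$$
In all cases, then, $-g_id_i\le2\theta+(8\theta L_{(2^b)})^{1/2}|d_i|$. Summing over $i\in B$ and using $|B|\le2^b$, we obtain
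$$
-g^\top d_B\le2^{b+1}\theta+\big(8\theta\,2^bL_{(2^b)}\big)^{1/2}\|d_B\| . \tag{5}
$$

(b) *Block step.* Let $L<\infty$ and suppose that $-g^\top d_B>2\theta$. Then $2\theta d_B/(-g^\top d_B)$ belongs to the set at line 2 of Algorithm 2. So $\hat d$ was tried, and
$$
\|\hat d\|\le2\theta\|d_B\|/(-g^\top d_B).
$$
By (4), $\|e_B\|^2\le\theta L/4$. Since $\hat d$ was rejected,
$$
\theta<f(x+\hat d)-f(x)-g^\top\hat d\le\tfrac12L\|\hat d\|^2+\tfrac12\sqrt{\theta L}\,\|\hat d\|,
$$
which implies $\|\hat d\|>\sqrt{\theta/L}$. In all cases, then,
$$
-g^\top d_B\le2\theta+2\sqrt{\theta L}\,\|d_B\| . \tag{6}
$$

Together, (5) and (6) give
$$
-g^\top d_{B_b}\le2\cdot4^b\tau+(8\tau2^b\Lambda_{2^b})^{1/2}\|d_{B_b}\|.
$$
We sum over $b$ and apply the Cauchy–Schwarz inequality and Lemma 2 to get
$$
-g^\top d\le\tfrac83n^2\tau+\sqrt{32\Lambda\tau}.
$$
Finally, (4) and Lemma 2 yield $\|e\|\le\sqrt{\Lambda\tau}/2$, and $\sqrt{32}+1/2<7$. ∎

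### 3.3 Worst-case complexity

We can now state the first main result. It covers all iterates from a certain index on, and not only the first one with a small criticality measure.

**Theorem 2.** Let Assumption 1 hold. Given $\epsilon>0$, let
$$
\Theta_\epsilon=\max\{196\Lambda\epsilon^{-2},\ 7n^2\epsilon^{-1},\ L^{\max},\ 1\},\qquad k_\epsilon=\lceil\log_2\Theta_\epsilon\rceil .
$$
Then $\chi(x_k)<\epsilon$ for every $k>k_\epsilon$. The number of function evaluations needed by Algorithm 1 to produce $x_{k_\epsilon+1}$ is at most
$$
12\,\Delta\,\Theta_\epsilon+9n^2(k_\epsilon+1).
$$
In particular, for all sufficiently small $\epsilon$ this number is at most $C\Lambda\Delta\epsilon^{-2}$, where $C$ is an absolute constant.

*Proof.* For $k\ge k_\epsilon$ we have $\tau_k\le1/\Theta_\epsilon$. Theorem 1 applies and gives $\chi(x_{k+1})\le\epsilon/2+3\epsilon/7<\epsilon$. The evaluation bound follows from Proposition 1, since $2^{k_\epsilon}\le2\Theta_\epsilon$. ∎

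**Remark 1.** If all the $L_i$ are equal, $\Lambda$ is of order $n\min\{L,nL^{\max}\}$. Suppose instead that $L_{(r)}=L^{\max}r^{-a}$ with $a>1$. Then
$$
\Lambda/L^{\max}=\begin{cases}\mathcal O(n^{2-a})&\text{if }1<a<2,\\ \mathcal O(\ln n)&\text{if }a=2,\\ \mathcal O(1)&\text{if }a>2.\end{cases}
$$
On these problems the bound of [3] is still quadratic in $n$, and that of [5] is still linear.

## 4 A lower bound for deterministic methods

In this section we take $[l,u]=\mathbb R^n$, which is one of the cases covered by Theorem 2 and by [3]. A *deterministic method* chooses each evaluation point as a Borel function of the previous values. It may know $\epsilon$ and all the constants in Assumption 1.

The hard function has two parts. The first is a long random valley, called a channel, in $\mathcal O(\ln n)$ variables. Hidden valleys go back to Vavasis [14] (see also [4]), and lower bounds of order $\epsilon^{-2}$ in constant dimension are known [7, 16]. We give a self-contained construction because we need constants independent of the dimension, and because we must be able to obstruct the valley at regular intervals.

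The second part is what produces the additional factor $n$. It places each obstruction near a hyperplane in the remaining variables, and the hyperplane is chosen to contain the first $\Omega(n)$ trial points near that obstruction. The function is given a slope across the hyperplane, so the obstruction creates no stationary point. Choosing a direction orthogonal to past queries is the resisting-oracle device of [9]. Here the direction is also spread over many coordinates, which keeps the constants $L_i$ small.

Below, $c$ and $C$ denote positive absolute constants, and "large" means larger than an absolute constant.

### 4.1 Channels

Fix integers $\nu,m\ge1$. Points of $\mathbb R\times\mathbb R^\nu$ are written $(t,y)$, and we refer to $t$ as time.

Fix a smooth function $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$, vanishes on $[1,\infty)$, and has $\psi'<0$ in between. The *well* with center $\xi$ and radius $\rho$ is $\psi_{\xi,\rho}(y)=\psi(\|y-\xi\|/\rho)$.

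Fix also a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,1/4]$ and $S=1$ on $[3/4,\infty)$. A parameter *moves* from $a$ to $a'$ during $[t_0,t_0+h]$ if it equals $a+(a'-a)S((t-t_0)/h)$ there. All centers and radii below have speed at most $V=6\max S'$.

We will use the following consequence of the chain rule. Suppose that a well has radius at least $\rho_0$, and that its center and radius have speed at most $V$ and acceleration at most $C/\rho_0$. Then its gradient and Hessian with respect to $(t,y)$ have norms
$$
\mathcal O(1/\rho_0)\quad\text{and}\quad\mathcal O(1/\rho_0^2), \tag{7}
$$
uniformly in $\nu$.

**Lemma 3.** There is an absolute constant $c_0\in(0,1]$ with the following property. Let $a\ge0$, let $\xi(t)$, $R(t)$, $\rho(t)$ have speed at most $V$, and let
$$
G(t,y)=t-2a\,\psi_{\xi(t),R(t)}(y)-2(t-a)\,\psi_{\xi(t),\rho(t)}(y). \tag{8}
$$
Then $\|\nabla G(t,y)\|\ge c_0$ whenever $t-a\ge\rho(t)$.

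*Proof.* Each of the two wells $\varphi$ satisfies $|\partial_t\varphi|\le2V\|\nabla_y\varphi\|$. Their $y$-gradients point in the same direction, so
$$
|\partial_tG-(1-2\psi_{\xi,\rho})|\le2V\|\nabla_yG\| .
$$
If $\psi_{\xi,\rho}\notin[1/4,3/4]$, this gives $(1+2V)\|\nabla G\|\ge1/2$. Otherwise $\|\nabla_y\psi_{\xi,\rho}\|\ge c/\rho$, and so $\|\nabla_yG\|\ge2c(t-a)/\rho\ge2c$. ∎

With a length $T$ we associate the numbers $\delta=T^{3/5}$ and $w=T^{4/5}$. In the next definition, $C_0$ is a sufficiently large absolute constant.

**Definition 1.** A *channel* of length $T$ with *exit* $p$, where $\|p\|\le w$, is a pair $(G,D)$ of smooth functions on $[T,2T]\times\mathbb R^\nu$ such that:

- (i) $(G,D)=(t-2t\psi_{0,\delta},0)$ for $t$ near $T$, and $(G,D)=(t-2t\psi_{p,\delta},0)$ for $t$ near $2T$;
- (ii) $(G,D)=(t,0)$ if $\|y\|\ge2w$;
- (iii) $|G|\le t$, $\ c_0\le\|\nabla G\|\le C_0T^{2/5}$, and $\|\nabla^2G\|\le C_0$.

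We call $D$ the *plug*. In a *random channel*, $p$ is uniform in the ball of radius $w$. A random channel also comes with a deterministic, possibly empty, finite family of disjoint open subintervals of $(T,2T)$, called *gates*.

A *strategy* queries points $(t,y)$ adaptively, possibly using independent random choices. The *answer* of a pair $(G,D)$ to a query consists of the value of $G+D$ at that point. If $t$ lies in a gate that has already received at least $m$ queries, the answer also includes the value of $D$.

**Definition 2.** Let $H$ be a positive integer. A random channel is $(H,\eta)$-*hard* if there are a random pair of functions $(G^\circ,D^\circ)$, independent of $p$, and a random set $Z$ such that:

- (i) $(G,D)=(G^\circ,D^\circ)$ outside $Z$;
- (ii) $Z$ contains $\{(2T,y):\|y-p\|\le\delta\}$ and is contained in $\{\|y\|\le2w\}$;
- (iii) for every strategy that receives the answers of $(G^\circ,D^\circ)$, the index $Q$ of its first query in $Z$ satisfies $\mathbb E\min\{Q,H\}\ge(1-\eta)H$.

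We set $Q=\infty$ if no query lies in $Z$. By (i), $Q$ does not change if the strategy receives the answers of $(G,D)$ instead. The functions $G^\circ$ and $D^\circ$ need not be continuous.

The only probability estimate we need is a comparison of volumes. If $\xi$ is uniform in a ball of radius $R$ in $\mathbb R^\nu$ and $\beta\ge1/2$, then
$$
\mathbb P(\|\beta\xi-y\|\le\rho)\le(\rho/(\beta R))^\nu\le(2\rho/R)^\nu\qquad\text{for every }y. \tag{9}
$$

We begin with a channel that is obstructed once.

**Lemma 4.** For large $T$, there is an $(m,mT^{-\nu/20})$-hard random channel of length $T$ without gates. Its plug satisfies $|D|\le4T$, and its gradient and Hessian have norm at most $CT$.

*Proof.* Let $p'$ and $p$ be independent and uniform in the ball of radius $w$. Set
$$
G=t-2t\psi_{\xi(t),\delta},\qquad D=2t\beta(t)\psi_{\xi(t),\delta},
$$
where the parameters are defined on the three thirds of $[T,2T]$ as follows.

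1. In the first third, $\xi=0$ and $\beta$ moves from $0$ to $1$.
2. In the second third, $\beta=1$ and $\xi$ moves from $0$ to $p'$.
3. In the last third, $\xi$ moves from $p'$ to $p$ and $\beta$ moves from $1$ to $0$.

By Lemma 3 with $a=0$ and by (7), this is a channel with the stated bounds.

Let $Z$ be the set of points in the last third with $\|y-\xi(t)\|\le\delta$. Let $(G^\circ,D^\circ)$ equal $(t,0)$ in the last third and $(G,D)$ elsewhere. This pair is independent of $p$, and $G^\circ+D^\circ$ is deterministic. As there are no gates, the queries are independent of $(p',p)$.

In the last third, one of $p'$ and $p$ has weight at least $1/2$ in $\xi(t)$. By (9), each query lies in $Z$ with probability at most $(2\delta/w)^\nu\le T^{-\nu/20}$. A union bound over $m$ queries concludes the proof. ∎

The next proposition joins several short channels into a long one. The constants $c_0$ and $C_0$ are preserved, so it can be applied repeatedly.

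**Proposition 2.** Let $T$ be large, let $T'=T^{9/10}$, and let $K\ge1$ be an integer with $K(T'+3w)\le T$. If there is an $(H,\eta)$-hard random channel of length $T'$, then there is a $(KH,\ \eta+KHT^{-\nu/20})$-hard random channel of length $T$.

Its gates and its plug consist of translates of those of $K$ copies of the given channel. The copies occupy disjoint time intervals inside the interval of length $K(T'+3w)$ centered at $3T/2$.

*Proof.* Let $\delta'=T^{0.54}$ and $w'=T^{0.72}$ be the numbers associated with $T'$. For large $T$,
$$
2\delta'<\delta\le w',\qquad 6w'\le w\le T'/2,\qquad 2\delta/w'+6w'/w\le T^{-1/20}. \tag{10}
$$

*Construction.* Take $K$ copies $(G_i,D_i)$ of the given channel, with exits $p_i$ and with objects $G_i^\circ,D_i^\circ,Z_i$ as in Definition 2. Take points $\xi_1,\dots,\xi_K$ uniform in the ball of radius $w$. The copies and the points are all independent. Set $\xi_0=0$ and $p=\xi_K$.

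Place $K$ consecutive *stages* of length $T'+3w$ in the middle of $[T,2T]$. Before the first stage and after the last one, let $G=t-2t\psi_{\xi(t),\delta}$, with $\xi(t)=0$ and $\xi(t)=\xi_K$, respectively.

Stage $i$ has four phases, of lengths $w,T',w,w$. Define $t_i$ so that $s=t-t_i$ runs over $[T',2T']$ in phase 2. Then $0\le t_i\le2T$, and $T'/2\le s\le3T'$ throughout the stage. Let $P_i=\psi_{\xi_{i-1},6w'}$. The plug is zero outside phase 2, and the phases are as follows.

1. $G$ is given by (8) with $a=t_i$ and $\xi(t)=\xi_{i-1}$. The radius $R$ moves from $\delta$ to $6w'$, and $\rho$ moves from $\delta$ to $\delta'$.
2. We keep $\xi(t)=\xi_{i-1}$ and set
$$
G=t_i-2t_iP_i(y)+G_i(s,y-\xi_{i-1}),\qquad D=D_i(s,y-\xi_{i-1}).
$$
3. We put $\xi(t)=\xi_{i-1}+p_i$, let $\beta$ move from $1$ to $0$, and set
$$
G=t-2t_i\big(\beta P_i+(1-\beta)\psi_{\xi(t),\delta}\big)-2s\,\psi_{\xi(t),\delta'} .
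$$
4. $G$ is given by (8) with $a=t_i$ and $R=\delta$. The radius $\rho$ moves from $\delta'$ to $\delta$, and $\xi(t)$ moves from $\xi_{i-1}+p_i$ to $\xi_i$.

*The pair is a channel.* Consecutive formulas agree near their junctions, so $G$ and $D$ are smooth. Conditions (i) and (ii) of Definition 1 and the bound $|G|\le t$ follow from the formulas and (10).

We check the derivative bounds, starting with phase 2. Where $\|y-\xi_{i-1}\|<3w'$, the function $G$ is a translate of $G_i$ plus a constant, and it inherits the bounds of $G_i$. Where $\|y-\xi_{i-1}\|>2w'$, we have $G=t-2t_iP_i$, so $\partial_tG=1$.

In the latter region, and at all other times, the wells in $G$ are of two types. Some have a coefficient at most $4T$ and radius at least $\delta$. The others have a coefficient at most $6T'$ and radius at least $\delta'$. All parameters move over a time $w\ge\delta$. By (7), the gradient is $\mathcal O(T^{2/5})$ and the Hessian is $\mathcal O(1)$, with constants that do not depend on the copies.

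In phases 1 and 4, and outside the stages, Lemma 3 gives $\|\nabla G\|\ge c_0$. In phase 3, we have $P_i=1$ on the support of $\psi_{\xi(t),\delta}$. If $\|y-\xi(t)\|<\delta/2$, then $G$ locally has the form (8), and Lemma 3 applies again. Otherwise the last well vanishes locally, and
$$
\partial_tG=1-2t_i\beta'(t)\big(P_i-\psi_{\xi(t),\delta}\big)\ge1 .
$$

*Hardness.* For each $i$, define a truncated pair $(G^i,D^i)$ as follows:

- before phase 2 of stage $i$, it equals $(G,D)$;
- in that phase, it is given by the same formula as $(G,D)$, with $(G_i^\circ,D_i^\circ)$ in place of $(G_i,D_i)$;
- in phase 3 of stage $i$, it equals $(t-2t_i\beta P_i,0)$;
- at all later times, it equals $(t,0)$.

The variables $p_j,\xi_j$ with $j\ge i$ are mutually independent, and they are independent of $(G^i,D^i)$.

Let $Y_i$ be the set of points $(t,y)$, with $t$ later than phase 2 of stage $i$, such that either $\|y-\xi(t)\|\le\delta$, or $t$ lies in a stage $j>i$ and $\|y-\xi_{j-1}\|\le6w'$. At any such time, one of the variables $p_j,\xi_j$ with $j\ge i$ has weight at least $1/2$ in $\xi(t)$. By (9) and (10), conditionally on the earlier stages and on $(G_i^\circ,D_i^\circ)$, a given point lies in $Y_i$ with probability at most
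$$
(2\delta/w')^\nu+(6w'/w)^\nu\le T^{-\nu/20}. \tag{11}
$$

Let $Z^i$ be the union of $Y_i$ and the translate of $Z_i$ by $(t_i,\xi_{i-1})$. Then $(G^i,D^i)=(G,D)$ outside $Z^i$, and $Z^K\subseteq Z^i$. We choose $(G^\circ,D^\circ)=(G^K,D^K)$ and $Z=Z^K$. This pair is independent of $p$, and conditions (i) and (ii) of Definition 2 hold.

To prove (iii), fix a strategy. We call *run $i$* its first $KH$ queries against $(G^i,D^i)$, using the same random choices for all $i$. Runs $i$ and $K$ coincide up to and including their first query in $Z^i$. Let $N_i$ be the index of that query, with $N_i=\infty$ if there is none.

If $N_i=\infty$, let $X_i=H$. Otherwise, count the queries among the first $N_i$ that fall in phase 2 of stage $i$, and let $X_i$ be the minimum of this count and $H$. If $Q\le KH$, then $N_i\le Q$ for every $i$, and different indices $i$ count different queries. Hence, in all cases,
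$$
\min\{Q,KH\}\ge X_1+\dots+X_K. \tag{12}
$$

The queries of run $i$ in phase 2 of stage $i$ form a strategy against $(G_i^\circ,D_i^\circ)$, for which the earlier stages are independent random choices. The gate counts are the same, because no other query falls in the gates of this copy. Let $Q_i$ be the index of the first query of this strategy in $Z_i$, so that $\mathbb E\min\{Q_i,H\}\ge(1-\eta)H$.

Suppose that run $i$ avoids $Y_i$ and that $X_i<H$. Then query $N_i$ lies in the translate of $Z_i$, so $Q_i=X_i$. Thus $X_i\ge\min\{Q_i,H\}$ whenever run $i$ avoids $Y_i$. By (11), run $i$ meets $Y_i$ with probability at most $KHT^{-\nu/20}$. Therefore
$$
\mathbb EX_i\ge(1-\eta-KHT^{-\nu/20})H,
$$
and (12) gives the result. ∎

Iterating Proposition 2 yields the channel we need.

**Proposition 3.** Let $T_*$ be large, $T\ge T_*^2$, and $\nu\ge40+\log_2m$. There are a number $T_0\in[T_*,T_*^{10/9})$ and an $(H,1/4)$-hard random channel of length $T$ such that:

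- (i) $H\ge\max\{m,\ mT/(2T_*^2)\}$;
- (ii) every gate has length $T_1=T_0^{10/9}$, and $D$ vanishes unless $t$ lies in the middle third of a gate;
- (iii) $|D|\le4T_0$, and $\|\nabla D\|,\|\nabla^2D\|\le CT_0$.

*Proof.* Starting from $T$, take powers $9/10$ until the result falls in $[T_*,T_*^{10/9})$. This gives $T_0<\dots<T_N=T$ with $N\ge1$ and $T_{j-1}=T_j^{9/10}$.

Apply Lemma 4 with length $T_0$, and then Proposition 2 with length $T_1$ and $K=1$. The plug of the resulting channel vanishes outside the middle third of $[T_1,2T_1]$. Declare the whole interval $(T_1,2T_1)$ to be a gate. This does not change the first $m$ answers, so it does not affect hardness with $H_1=m$.

For $j\ge2$, apply Proposition 2 with $K_j=\lfloor T_j/(T_{j-1}+3T_j^{4/5})\rfloor$, and let $H_j=K_jH_{j-1}$. We have
$$
1-4T_j^{-1/10}\le K_jT_{j-1}/T_j\le1 .
$$
For large $T_*$, the sum of the numbers $4T_j^{-1/10}$ is at most $1/2$. Hence $H=H_N\ge mT/(2T_1)$, which gives (i) because $T_1\le T_*^2$ and $K_j\ge1$.

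Let $H_0=m$, so that $H_j\le mT_j$ for all $j$. For $T_*\ge2^{20}$, the choice of $\nu$ gives $T_j^{-\nu/20}\le1/(mT_j^2)$. The accumulated error is therefore
$$
\sum_{j=0}^NH_jT_j^{-\nu/20}\le\sum_{j=0}^N1/T_j\le1/4 .
$$
Properties (ii) and (iii) are preserved by Proposition 2. ∎

### 4.2 The lower bound

The last ingredient is a vertex argument familiar from discrepancy theory [1].

**Lemma 5.** Given at most $m$ vectors in $\mathbb R^{2m}$, there is a unit vector $v$ that is orthogonal to all of them and satisfies $|v_i|\le m^{-1/2}$ for every $i$.

*Proof.* Intersect $[-1,1]^{2m}$ with the orthogonal complement of the given vectors. The lexicographically largest point of this polytope is a vertex. Since there are at most $m$ equations, at least $m$ of its components equal $\pm1$. Dividing this point by its norm gives $v$. ∎

We can now prove the second main result.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. Let $L_1,\dots,L_n>0$, $L\in[L^{\max},+\infty]$, $\Delta>0$ and $x_0\in\mathbb R^n$. Let $100\le r\le n$, and set
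$$
\sigma_r=\min\{L,\ rL_{(r)}/\ln r\}.
$$
If $0<\epsilon^2\le c\sigma_r\Delta$, then for every deterministic method there is a smooth function $f$, satisfying Assumption 1 on $\mathbb R^n$, such that $\chi\ge\epsilon$ at each of the first
$$
\lfloor c\,r\,\sigma_r\,\Delta\,\epsilon^{-2}\rfloor
$$
evaluation points. Moreover, $\sup\|\nabla f\|\le C(\sigma_r\Delta)^{2/5}\epsilon^{1/5}$.

*Proof.* Let $m=\lfloor r/4\rfloor$ and $\nu=40+\lceil\log_2r\rceil$. Take the random channel of Proposition 3. The absolute constant $T_*$ is fixed in Step 2, and the length $T$ in Step 3.

*Step 1: extension to all times.* Let $\alpha(t)=tS(t)$, and define
$$
G(t,y)=\begin{cases}-t+2\alpha(t)\big(1-\psi_{0,\rho(t)}(y)\big)&\text{if }t\le T,\\[2pt] t-2\big(t-\alpha(t-2T)\big)\psi_{p,\delta}(y)&\text{if }t\ge2T.\end{cases}
$$
Here $\rho=6w$ for $t\le T/2$, and $\rho$ moves from $6w$ to $\delta$ during $[T/2,T]$. Let $\kappa$ be a smooth convex function with $\kappa=0$ on $[0,2w]$, $\kappa'=1$ on $[3w,\infty)$, and $\kappa''\le C$. Set $\bar G(t,y)=G(t,y)+\kappa(\|y\|)$, and extend $D$ by zero. Then $\bar G$ is smooth, and
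$$
\bar G(0,0)=0,\qquad\bar G\ge-CT,\qquad\|\nabla\bar G\|\le CT^{2/5},\qquad\|\nabla^2\bar G\|\le C .
$$

We claim that $\|\nabla\bar G\|\ge c_0$ outside the set
$$
E=\{(t,y):t\ge2T,\ \|y-p\|\le\delta\}.
$$
There are three cases.

- For $t\le T/2$, we have $\partial_t\bar G=-1$ if $\|y\|\le3w$. Otherwise the radial derivative in $y$ is at least $1$.
- For $T/2\le t\le T$, Lemma 3 applies to $G$ with $a=0$. Adding $\kappa$ only increases the radial derivative, which is nonnegative.
- For $t\ge T$, we have $\partial_t\bar G=1$ if $\|y\|\ge2w$, and also if $t\ge2T$ and $(t,y)\notin E$. At the remaining points outside $E$, the bound follows from Definition 1.

*Step 2: the hyperplanes.* For each gate $J$, choose a smooth function $\omega_J:\mathbb R\to[0,1]$ that has compact support in $J$, equals $1$ on the middle third of $J$, and satisfies $|\omega_J'|\le C/T_1$ and $|\omega_J''|\le C$. Let
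$$
A=2(1+4T_0\max|\psi'|).
$$
Since $T_0/T_1=T_0^{-1/9}$, we can fix $T_*$ so large that $A|\omega_J'|\le c_0/2$.

Given unit vectors $v_J\in\mathbb R^{2m}$, define for $z\in\mathbb R^{2m}$
$$
F(t,y,z)=\bar G(t,y)+A\,\omega_J(t)\sin(v_J^\top z)+\psi(|v_J^\top z|)\,D(t,y)\qquad\text{if }t\in J, \tag{13}
$$
and $F=\bar G$ if $t$ lies in no gate. The function $F$ is smooth. It satisfies $F(0)=0$, $F\ge-CT$, $\|\nabla F\|\le CT^{2/5}$ and $\|\nabla^2F\|\le C$.

Suppose that $t$ lies in the middle third of $J$ and $|v_J^\top z|\le1$. Then the derivative of $F$ along $v_J$ is at least $A\cos1-4T_0\max|\psi'|\ge1$. At every other point, the last term of (13) has zero $(t,y)$-gradient, and the middle term changes $\partial_tF$ by at most $c_0/2$. Hence, for any choice of the vectors $v_J$,
$$
\|\nabla F(t,y,z)\|\ge c_0/2\qquad\text{whenever }(t,y)\notin E. \tag{14}
$$

*Step 3: embedding and scaling.* We use the $r$ coordinates of $x$ with the largest constants $L_i$. Let $z$ consist of $2m$ of them. From the others, form $\nu+1$ disjoint groups of size $q=\lfloor r/(2\nu+2)\rfloor$. We have $q\ge1$ because $r\ge100$, and $1/q\le C(\ln r)/r$. Let each component of $(t,y)$ be the sum of the coordinates in one group, divided by $\sqrt q$. This defines a linear map $M:x\mapsto(t,y,z)$ with orthonormal rows.

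Suppose that all components of all vectors $v_J$ are at most $m^{-1/2}$ in absolute value. The second derivative of $F\circ M$ along a coordinate is then bounded in absolute value by $C/q$ for a coordinate in a group. It is bounded by $C/m$ for a component of $z$, because $F$ locally depends on $z$ only through $v_J^\top z$. It is zero for all other coordinates. So there is an absolute constant $C_1$ such that
$$
F\ge-C_1T,\qquad\|\nabla^2(F\circ M)\|\le C_1,\qquad|\partial_i^2(F\circ M)|\le C_1(\ln r)/r .
$$
Set $\sigma=\sigma_r/C_1$, $\tilde\epsilon=2\epsilon/c_0$, $T=\sigma\Delta/(C_1\tilde\epsilon^2)$, and
$$
f(x)=\frac{\tilde\epsilon^2}{\sigma}\,F\Big(\frac{\sigma}{\tilde\epsilon}M(x-x_0)\Big).
$$
For small $c$, the hypothesis on $\epsilon$ ensures $T\ge T_*^2$. The function $f$ satisfies Assumption 1 with the prescribed constants. Moreover, $\|\nabla f\|=\tilde\epsilon\|\nabla F\|$ at corresponding points. This gives the stated bound on $\sup\|\nabla f\|$. By (14), it also gives $\chi\ge\epsilon$ at every point whose image has $(t,y)\notin E$.

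*Step 4: choice of the vectors $v_J$.* Through this change of variables, the method evaluates $F$. We turn its first $H$ evaluations into a strategy against the channel, making at most one query per evaluation.

- If $t<T$, the value of $F$ is known without a query.
- If $t>2T$, the value is obtained from the query $(2T,y)$, whose answer determines $\psi_{p,\delta}(y)$.
- If $t\in[T,2T]$, we query $(t,y)$. Outside the gates, and for the first $m$ evaluations in each gate, we return $\bar G+D$, which is known from the answer.
- After the $m$th evaluation in a gate $J$, we fix $v_J$ by applying Lemma 5 to the $z$-components of those $m$ points. Later answers in $J$ include $D$, so we can return the value (13).

At the end, we apply Lemma 5 to each gate with fewer than $m$ evaluations. Formula (13) reduces to $\bar G+D$ when $v_J^\top z=0$. Hence, for each realization of the channel, all returned values are exact values of one function $F$ of the form considered in Step 3.

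By hardness, $\mathbb E\min\{Q,H\}\ge3H/4$, so $Q\ge3H/4$ for some realization. By Definition 2(ii), an evaluation with $(t,y)\in E$ produces a query in $Z$. For this realization, therefore, $\chi\ge\epsilon$ at the first $\lfloor H/2\rfloor$ evaluation points. Finally, $H\ge mT/(2T_*^2)$, which is at least an absolute multiple of $r\sigma_r\Delta\epsilon^{-2}$. ∎

A point returned by a method can be treated as one more evaluation, so Theorem 3 applies to outputs as well. We conclude by comparing the two main results.

**Corollary 1.** Fix $n\ge100$ and the constants in Assumption 1. Let $N(\epsilon)$ be the least number of evaluations with which a deterministic method can guarantee a point with $\chi<\epsilon$ on every problem (1) satisfying that assumption. For all sufficiently small $\epsilon$, the following hold with absolute constants $c$ and $C$.

- (i) If $\Lambda\ge10^4L^{\max}$, then
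$$
\frac{c}{\ln^2n}\,\Lambda\Delta\epsilon^{-2}\le N(\epsilon)\le C\Lambda\Delta\epsilon^{-2}.
$$
- (ii) If $L_1=\dots=L_n=L^{\max}$, then
$$
c\,n\min\Big\{L,\frac{nL^{\max}}{\ln n}\Big\}\Delta\epsilon^{-2}\le N(\epsilon)\le C\,n\min\{L,nL^{\max}\}\Delta\epsilon^{-2}.
$$

Both statements remain true if we also require $\|\nabla f\|\le M_g$ for a fixed $M_g>0$.

*Proof.* The upper bounds follow from Theorem 2. The lower bound in (ii) is Theorem 3 with $r=n$.

For (i), let $\Lambda_*=\max_{100\le r\le n}r\sigma_r$. Since $\Lambda_r\le\sigma_r\ln r$ for $r\ge100$,
$$
\Lambda\le4950L^{\max}+\Lambda_*\sum_{r=100}^n\frac{\ln r}{r}\le\frac\Lambda2+\Lambda_*\ln^2n .
$$
It remains to apply Theorem 3 with an index attaining $\Lambda_*$. The last statement holds because the gradient bound in Theorem 3 tends to zero with $\epsilon$. ∎

## 5 Conclusions

We have presented a deterministic derivative-free method for bound-constrained problems whose evaluation complexity has leading term $\mathcal O(\Lambda\Delta\epsilon^{-2})$. This removes the gradient bound from the result of [3] and makes the dependence on the Lipschitz constants linear without any tuning. The leading term also improves on the finite-difference bound when the coordinate-wise constants decay fast enough. The lower bound shows that deterministic methods can gain at most logarithmic factors when $\Lambda\ge10^4L^{\max}$. For $L=+\infty$ and equal constants $L_i$, it separates them from randomized coordinate methods by a factor of order $n/\ln n$.

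Some questions are left open. We do not know whether the logarithms in Corollary 1 can be removed, or whether the lower-order terms in Theorem 2 are necessary. The lower bound concerns guarantees that hold uniformly over all boxes; on a fixed bounded box in fixed dimension, exponents smaller than $2$ are attainable [4, 14]. Finally, our method relies on exact function values, and we have not studied whether it can be combined with the active-set identification considered in [3].
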